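# NECESSARY AND SUFFICIENT CONDITIONS FOR THE IDENTIFIABILITY OF RESTRICTED HIDDEN MARKOV MODELS IN COGNITIVE DIAGNOSIS

Claude

*Autonomous unpublished manuscript*

Restricted hidden Markov models (HMMs) describe how $K$ binary attributes change over $T$ administrations of a test. The available identifiability conditions for these models are only sufficient. For the general diagnostic model with main effects, we give a necessary and sufficient condition for generic identifiability that covers every $Q$ matrix and every $T\ge2$. Let $\nu$ be the size of a largest matching between items and attributes, and suppose that every attribute is measured. Then $2m+1$ time points suffice exactly when $m\nu\ge K$, and $2m\ge4$ time points suffice exactly when $m\nu>K$. Two time points suffice exactly when a matching of size $K$ survives the removal of any one item. For the DINA model with an unknown $Q$ matrix, we characterize both strict and generic identifiability for all $T\ge2$, including the case of nondecreasing learning trajectories.

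Key words: cognitive diagnosis model, DINA model, generic identifiability, hidden Markov model, matching, $Q$ matrix.

Longitudinal diagnostic studies often combine a Markov chain on attribute profiles with a restricted latent class model for the responses (Chen, Culpepper, Wang, & Douglas, 2018). The designer of such a study chooses both the items and the number of occasions. This paper determines which of these choices allow the parameters to be recovered.

Much is known about conventional HMMs with $r$ states. Three observations suffice when the transition and emission matrices have rank $r$ (Bonhomme, Jochmans, & Robin, 2016). For an ergodic, nonsingular transition matrix and distinct emission distributions, $2r+1$ observations suffice (Alexandrovich, Holzmann, & Leister, 2016). Allman, Matias, and Rhodes (2009) and Huang, Ge, Kakade, and Dahleh (2016) obtained shorter windows for generic parameters. Sharan, Kakade, Liang, and Valiant (2017) reached $2\lceil\log_d r\rceil+1$ observations for $d$ output symbols. These generic results need not apply to diagnostic models, whose emission matrices typically form a null set.

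Liu, Culpepper, and Chen (2023) treated restricted HMMs directly. Their Theorems 3–6 require a single-attribute item for every attribute. When $T=2$, the other items must also distinguish all profiles, which for the deterministic inputs, noisy "and" gate (DINA) model means that $Q$ contains two identity matrices. They posed necessary and sufficient conditions, and conditions suited to nondecreasing trajectories, as open problems.

Later work has given sufficient conditions for wider classes of models. Liu and Culpepper (2025) allowed time-varying emissions and absorbing states. Wayman, Culpepper, Douglas, and Bowers (2026) allowed polytomous attributes and covariates, assuming three item blocks of full rank. Ma, Ishida, Cain, and Wallin (2026) identified a two-occasion DINA model by imposing the static conditions of Gu and Xu (2021), which include three items per attribute, on each occasion. For a single occasion, Lin and Xu (2026) gave conditions that avoid single-attribute items. We know of no earlier characterization of the identifiable longitudinal designs.

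Our main result, Theorem 3, is such a characterization for the general model with main effects. It needs no single-attribute items, and it covers tests with fewer items than attributes. It rests on Theorem 2, which gives the exact condition at every odd $T$ for an arbitrary fixed emission matrix. Theorems 4–6 give exact conditions for tests with single-attribute items and for the DINA model. In particular, the $2K$ DINA items required by Liu et al. (2023) at $T=2$ can be reduced to $K+1$, and this is optimal. If attributes cannot be lost and $K\ge2$, then $K$ items suffice generically.

Several tools come from earlier work. Grouping observations into past, present, and future follows Allman et al. (2009). The condition $\nu=K$ is the generic completeness used for static models by Gu and Xu (2020, 2021); see also Chen, Culpepper, and Liang (2020). Proving uniqueness by finding the product vectors in a subspace is in the spirit of Jiang and Sidiropoulos (2004), and we find them with the shifting of item probabilities used by Xu (2017). Gu (2023) showed in the static DINA model that latent dependence can compensate for missing items.

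Section 1 defines the models, and Section 2 states the identifiability conditions. Section 3 treats nondecreasing trajectories, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendices.

## 1. Models and Applications

### 1.1. Model Setup

Let $\alpha_1,\dots,\alpha_T$ be a time-homogeneous Markov chain on $\{0,1\}^K$, and write $r=2^K$. Its initial distribution is $\pi$ and its row-stochastic transition matrix is $\omega$. At time $t$ we observe $Y_t\in\{0,1\}^J$. Given the chain, all responses are independent, and $\theta_{jc}=P(Y_{jt}=1\mid\alpha_t=c)$. Column $c$ of the $2^J\times r$ emission matrix $B$ is therefore

$$\bigotimes_{j=1}^J(1-\theta_{jc},\ \theta_{jc})^\top. \tag{1}$$

Let $\mathcal H$ be the class of all such triples $(\pi,\omega,B)$, with no further restriction. We consider three kinds of dynamics.

- **Stationary:** $\omega$ is arbitrary and $\pi^\top\omega=\pi^\top$.
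- **Free:** $\pi$ and $\omega$ are both arbitrary.
- **Nondecreasing:** $\pi$ is arbitrary, and $\omega_{cc'}=0$ unless $c\le c'$ coordinatewise.

We write $B_{-j}$ for the emission matrix without item $j$; it is a row of ones if $J=1$. The columnwise Kronecker (Khatri–Rao) product is denoted by $\odot$. For a matrix $L$, the submatrix $L[X]$ consists of the columns in $X$.

### 1.2. Applications

**1.2.1. General Model.** For a strictly increasing distribution function $\Psi$, let

$$\theta_{j\alpha}=\Psi\Big(\sum_{A\subseteq\{1,\dots,K\}}\beta_{jA}\prod_{k\in A}\alpha_k\Big). \tag{2}$$

A binary matrix $\Gamma$ marks the active coefficients. Intercepts are active and unrestricted, other active coefficients are nonzero, and inactive coefficients are zero. Set $q_{jk}=1$ if $k$ belongs to an active term of item $j$, and $q_{jk}=0$ otherwise. Thus $q_{jk}=1$ exactly when $\theta_{j\alpha}$ depends on $\alpha_k$.

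**1.2.2. DINA Model.** Here $Q\in\{0,1\}^{J\times K}$ has no zero row, and

$$\theta_{j\alpha}=g_j+(1-s_j-g_j)\,\eta_j(\alpha),\qquad \eta_j(\alpha)=\prod_{k:\,q_{jk}=1}\alpha_k, \tag{3}$$

where $0<g_j<1-s_j<1$.

## 2. Identifiability

### 2.1. Identifiable HMMs

As in Liu et al. (2023), two parameters are equivalent if they differ by a permutation of the hidden states. A parameter is *identifiable within a class* if every member of the class with the same law of $(Y_1,\dots,Y_T)$ is equivalent to it. A parameter is *regular* if $\pi$ is positive and $\omega$ is nonsingular. These are the standing assumptions in the strict identifiability theorems of Liu et al. (2023).

**Definition 1.** (*Strict Identifiability*) A model is strictly identifiable if every regular parameter is identifiable within the model.

The competing parameter is never assumed to be regular.

### 2.2. Generic Identifiability

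**Definition 2.** (*Generic Identifiability*) A model is generically identifiable if almost every parameter is identifiable within the model.

"Almost every" refers to Lebesgue measure on the free continuous parameters, with the true $\Gamma$ or $Q$ fixed. Under stationary dynamics, almost every $\omega$ is positive and determines $\pi$.

### 2.3. Identifiability Conditions

Define two matrices whose rows are indexed by response sequences $y_{1:m}$:

$$F_m(y_{1:m},c)=P(Y_{1:m}=y_{1:m},\ \alpha_m=c),\qquad G_m(y_{1:m},c)=P(Y_{1:m}=y_{1:m}\mid\alpha_1=c).$$

With $F_1=B\,\mathrm{diag}(\pi)$ and $G_0=\mathbf 1^\top$, they satisfy

$$F_{m+1}=(F_m\omega)\odot B,\qquad G_{m+1}=B\odot(G_m\omega^\top). \tag{4}$$

**Theorem 1.** (*Rank Conditions for HMMs*) *Let $m\ge1$, and suppose that $\omega$, $F_m$, and $G_m$ have rank $r$. The parameter is identifiable within $\mathcal H$ in either of the following cases.*

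*(a) $T\ge2m+1$, and the columns of $B$ are distinct.*

*(b) $T\ge2m$, and for all $c\ne c'$ there is an item $j$ such that $\theta_{jc}\ne\theta_{jc'}$ and $B_{-j}\odot(G_{m-1}\omega^\top)$ has rank $r$.*

The proof appears in Appendix A. Part (a) is essentially known (Allman et al., 2009; Huang et al., 2016). For emissions of the form (1), part (b) with $m=1$ contains Theorem 1(b) of Liu et al. (2023).

For a matrix $L$ with $r$ columns and a positive integer $u$, put

$$\varphi_L(u)=\min_X\big\{r-|X|+u\,\mathrm{rank}\,L[X]\big\}, \tag{5}$$

where $X$ ranges over all sets of columns. Define $\rho_0=1$ and $\rho_m=\varphi_B(\rho_{m-1})$.

**Theorem 2.** (*Generic Identifiability for a Fixed Emission Matrix*) *Fix $B$ and $m\ge1$, and let the dynamics be stationary or free.*

*(a) If two columns of $B$ coincide, no parameter with positive $\pi$ and $\omega$ is identifiable, for any $T$.*

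*(b) Suppose that the columns are distinct and $T=2m+1$. If $\rho_m=r$, the parameter is identifiable for almost every $(\pi,\omega)$. If $\rho_m<r$, no stationary parameter with positive $\omega$ is identifiable.*

*(c) Suppose that the columns are distinct and $T=2m$. If $\varphi_{B_{-j}}(\rho_{m-1})=r$ for all $j$, the parameter is identifiable for almost every $(\pi,\omega)$.*

*The positive statements hold within $\mathcal H$. The negative statements hold even if $B$ and the kind of dynamics are known.*

The proof appears in Appendix B.

**Remark 1.** If the columns of $B$ are distinct, then $\mathrm{rank}\,B[X]\ge2$ whenever $|X|\ge2$. Hence $\varphi_B(u)\ge\min(r,2u)$ and $\rho_K=r$. So, for generic dynamics, $2K+1$ time points suffice for *every* emission matrix with distinct columns. Theorem 3 with $J=1$ shows that this number cannot be lowered.

**2.3.1. General Model.** A *matching* of $Q$ is a set of 1's with no two in the same row or column. Let $\nu$ be the largest size of a matching. Let $\nu_j$ be the same quantity after row $j$ is deleted, so that $\nu_j\in\{\nu-1,\nu\}$. We use three conditions.

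(C1) $\Psi$ is real analytic, and the main effect $\beta_{j\{k\}}$ is active whenever $q_{jk}=1$.

(C2) The rows of $Q$ include those of $I_K$.

(C3) Every column of $Q$ has at least two 1's.

Condition (C1) places no restriction on $Q$. It holds for probit and logit links with main effects and any choice of interactions, including the saturated model.

**Theorem 3.** (*Generic Identifiability for Restricted HMMs*) *Assume (C1), and let the dynamics be stationary or free. The general model is generically identifiable if and only if $Q$ has no zero column and*

*(a) for $T=2$, $\nu_j=K$ for every item $j$;*

*(b) for $T=2m+1\ge3$, $m\nu\ge K$;*

*(c) for $T=2m\ge4$, $m\nu>K$.*

*When the condition holds, almost every parameter is identifiable within all of $\mathcal H$. When it fails, almost every parameter is nonidentifiable, even if $\Gamma$ is known.*

The proof appears in Appendix C.

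**Remark 2.** If $Q$ has no zero column, the smallest sufficient $T\ge2$ is

$$T^*=\begin{cases}2,&\text{if }\min_j\nu_j=K,\\ 2K/\nu+1,&\text{if }\min_j\nu_j<K\text{ and }\nu\text{ divides }K,\\ 2\lceil K/\nu\rceil,&\text{if }\nu\text{ does not divide }K.\end{cases} \tag{6}$$

It can be computed in polynomial time by bipartite matching. Let $N(A)$ be the set of items that involve some attribute in $A$. By Hall's theorem, condition (a) says that $|N(A)|>|A|$ for every nonempty $A$.

The next result drops (C1) and applies to every regular parameter.

**Theorem 4.** (*Strict Identifiability for Restricted HMMs*) *Assume (C2), let $T=2$, and let the dynamics be stationary or free. Then strict identifiability, generic identifiability, and (C3) are equivalent. Under (C3), every regular parameter is identifiable within the union of all general models that satisfy (C2).*

The proof appears in Appendix D.

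**Remark 3.** Condition (C2) is condition (B1) of Liu et al. (2023). Their condition (B2) asks the remaining items to separate all $2^K$ profiles. Theorem 4 replaces it by the exact requirement, which is that each attribute enter one more item.

**2.3.2. DINA Model.** The competing parameter may have any $Q$ matrix without zero rows.

**Theorem 5.** (*Identifiability for Restricted HMMs-DINA*) *Let the dynamics be stationary or free. Strict and generic identifiability are each equivalent to*

*(a) condition (C2), for $T\ge3$;*

*(b) conditions (C2) and (C3), for $T=2$.*

*In these cases $(Q,s,g,\pi,\omega)$ is determined up to a permutation of the attributes. The conditions remain necessary when $Q$ is known.*

The proof appears in Appendix E. For stationary dynamics, sufficiency in (a) is due to Liu et al. (2023).

## 3. Nondecreasing Learning Trajectories

Nondecreasing transition matrices form a null set, so the generic results of Section 2 do not cover them. Their structural zeros turn out to carry information about the item parameters.

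**Theorem 6.** (*Nondecreasing Trajectories-DINA*) *Let the dynamics be nondecreasing, let $Q$ be unknown, and let $T\ge2$.*

*(a) The conditions of Theorem 5 are necessary and sufficient for strict identifiability.*

*(b) Generic identifiability holds if and only if (C2) holds and $(K,J,T)\ne(1,1,2)$.*

The proof appears in Appendix E.

**Theorem 7.** (*Nondecreasing Trajectories-General Model*) *Assume (C1), let the dynamics be nondecreasing, and put $m=\lfloor T/2\rfloor$. Suppose that every nonempty set $A$ of attributes satisfies $m|N(A)|\ge|A|$, with strict inequality if $T$ is even. Then almost every parameter is identifiable within $\mathcal H$.*

The proof appears in Appendix F.

## 4. Examples

### 4.1. Test Length and Number of Occasions

Suppose that $K=6$ and every item involves every attribute. Under (C1), Eq. (6) gives the exact trade-off in Table 1.

TABLE 1. Smallest $T\ge2$ giving generic identifiability.

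| $J$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $T^*$ | 13 | 7 | 5 | 4 | 4 | 3 | 2 |

### 4.2. Problems in Elementary Probability Theory

Table 3 of Liu et al. (2023) reports an expert $Q$ matrix with $K=4$. We consider three subtests under stationary or free dynamics.

Questions 1–4 form $I_4$, and Questions 11 and 12 have rows $1101$ and $1011$. By Theorem 5, these six questions strictly identify the DINA model from a pretest and a posttest. They contain neither two identity matrices nor three items for every attribute.

Questions 5, 7, 9, 10, and 12 have rows $1100$, $1010$, $1001$, $0101$, and $1011$. None is a single-attribute item, but any four of them have a matching of size four. Under (C1), two occasions generically identify the general model.

Questions 11 and 12 alone have $\nu=2$ and no zero column. Under (C1), five occasions generically identify the general model and four do not.

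## 5. Discussion

For the general model with main effects, matching sizes in $Q$ decide generic identifiability at every $T\ge2$. For the DINA model, the decision depends on an identity submatrix and, at $T=2$, on a second item for each attribute. These results answer the questions of Liu et al. (2023) about necessary and sufficient conditions for the two models, and about nondecreasing trajectories for the DINA model.

Some cases remain open. Theorem 7 is only a sufficient condition. When $\Gamma$ satisfies neither (C1) nor (C2), Theorem 2 is exact for stationary chains at odd $T$, but it can leave one even value of $T$ undecided. We have taken $K$ as known and the parameters as constant over time. In the general model, identification is up to a permutation of states, so naming the attributes requires a labeling convention. Finally, we have not studied the sample sizes that the shortest identifiable designs require.

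## Appendix A: Proof of Theorem 1

Throughout the Appendices, a bar marks a competing parameter with the same response law.

**Lemma 1.** *If $T\ge2m$, $\bar G_m=G_m$, and $F_m$ and $G_m$ have rank $r$, then the two parameters are equal.*

*Proof.* Summing over all but the first time point gives $\bar B=B$. Put $E_0=\pi^\top$ and $E_t=F_t\omega$. The law of the first $t+m$ response vectors is $E_tG_m^\top$. Since $G_m$ has rank $r$, we get $\bar E_t=E_t$ for $0\le t\le m$. Hence $\bar\pi=\pi$ and $\bar F_m=E_{m-1}\odot B=F_m$. Finally, $F_m\bar\omega=F_m\omega$ gives $\bar\omega=\omega$. □

*Part (a).* Put $E=F_m\omega$ and $Z=G_m\omega^\top$. Let $D_y$ be the diagonal matrix formed from row $y$ of $B$. Equality of the laws at $2m+1$ time points means that

$$ED_yZ^\top=\bar E\bar D_y\bar Z^\top\quad\text{for all }y. \tag{A1}$$

Summing over $y$ gives $EZ^\top=\bar E\bar Z^\top$, a matrix of rank $r$. Thus $\bar E=ES$ and $\bar Z^\top=S^{-1}Z^\top$ for a nonsingular $S$, and (A1) becomes $D_yS=S\bar D_y$.

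If $S_{cd}\ne0$, column $c$ of $B$ therefore equals column $d$ of $\bar B$. The columns of $B$ are distinct, so each column of $S$ has exactly one nonzero entry. The columns of $Z$ and $\bar Z$ sum to one, so $S$ is a permutation matrix. After relabeling, $\bar B=B$ and $\bar Z=Z$. Then $\bar G_{m+1}=G_{m+1}$ by (4), so $\bar G_m=G_m$ and Lemma 1 applies.

*Part (b).* The law at $2m$ time points is the matrix $F_m\omega G_m^\top$, which has rank $r$. Hence $\bar G_m=G_mS$ for a nonsingular $S$.

Fix an item $j$ and a column $d$ of this identity. Take the entries with $y_{j1}=1$, and subtract $\bar\theta_{jd}$ times the sum over $y_{j1}\in\{0,1\}$. The left side becomes zero, so

$$\big(B_{-j}\odot(G_{m-1}\omega^\top)\big)z=0,\qquad z_c=S_{cd}(\theta_{jc}-\bar\theta_{jd}). \tag{A2}$$

Suppose that $S_{cd}$ and $S_{c'd}$ are nonzero for some $c\ne c'$, and choose $j$ as in the hypothesis. Then $z=0$, so $\theta_{jc}=\bar\theta_{jd}=\theta_{jc'}$, a contradiction. Each column of $S$ thus has one nonzero entry, and the column sums show that it equals one. Relabel the states and apply Lemma 1. □

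## Appendix B: Proof of Theorem 2

A nonzero real analytic function on a connected open set vanishes only on a null set. Consequently, if an analytic matrix has a given rank at one point, it has at least that rank almost everywhere. For matrices that are polynomial in $(\pi,\omega)$, this point may lie anywhere in the affine hull of the parameter space.

Each equivalence class of parameters is finite. To prove nonidentifiability, it is therefore enough to find infinitely many parameters with the same law.

We also use the matroid union theorem of Edmonds and Nash-Williams (see Schrijver, 2003, Chap. 42). It states that the largest size of a union of $u$ linearly independent sets of columns of $L$ is $\varphi_L(u)$.

**Lemma 2.** *If $C$ has $r$ columns and rank at most $u$, then $\mathrm{rank}(L\odot C)\le\varphi_L(u)$. Equality holds for almost every $C\in\mathbb R^{u\times r}$.*

*Proof.* The columns of $L\odot C$ in $X$ span at most $u\,\mathrm{rank}\,L[X]$ dimensions. The other columns add at most $r-|X|$. For equality, choose $u$ disjoint independent sets of total size $\varphi_L(u)$, and let the rows of $C$ be their indicators. The nonzero columns of $L\odot C$ then form a block diagonal matrix of rank $\varphi_L(u)$. □

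**Lemma 3.** *For $m\ge1$, the ranks of $F_m$ and $G_m$ are at most $\rho_m$. For almost every stationary or free $(\pi,\omega)$, both ranks equal $\rho_m$, and*

$$\mathrm{rank}\big(B_{-j}\odot(G_{m-1}\omega^\top)\big)=\varphi_{B_{-j}}(\rho_{m-1})\quad\text{for all }j.$$

*Proof.* The upper bounds follow from (4) and Lemma 2 by induction. For the lower bounds we must find one $\omega$ that works at every step of (4).

By Lemma 2, there is a nonsingular $r\times r$ matrix $C$ with no zero in its first row such that its first $u$ rows, denoted $C_u$, satisfy

$$\mathrm{rank}(L\odot C_u)=\varphi_L(u)\quad\text{for all }u\le r\text{ and }L\in\{B,B_{-1},\dots,B_{-J}\}.$$

Rescale the columns of $C$ so that its first row is $\mathbf 1^\top$. This changes none of these ranks.

Since $\varphi_B$ is nondecreasing and $\rho_1\ge1$, we have $1=\rho_0\le\rho_1\le\dots\le r$. Let $U_i\subseteq\mathbb R^r$ be the row space of $C_{\rho_i}$. Put $W_0=U_0=\mathrm{span}(\mathbf 1)$, and let $W_{i+1}$ be the row space of $B\odot C_{\rho_i}$. The spaces $U_i$ are nested. So are the spaces $W_i$, since the rows of $B$ sum to $\mathbf 1^\top$. Moreover, $\dim U_i=\dim W_i=\rho_i$.

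Choosing bases adapted to the two chains gives a real matrix $\omega$ with $\omega\mathbf 1=\mathbf 1$ and $\omega W_i=U_i$ for all $i$. The row space of a Khatri–Rao product depends only on the row spaces of its factors. By induction, $G_i$ has row space $W_i$ and $G_i\omega^\top$ has row space $U_i$. This $\omega$ attains the stated ranks of $G_m$ and $B_{-j}\odot(G_{m-1}\omega^\top)$, so almost every stochastic matrix does too.

For $F_m$, first let $\omega$ be positive and $\pi$ stationary. The reversed chain has transition matrix $\omega^*=\mathrm{diag}(\pi)^{-1}\omega^\top\mathrm{diag}(\pi)$. Up to the order of the rows, $F_m=G_m(\omega^*)\,\mathrm{diag}(\pi)$. The map $\omega\mapsto\omega^*$ is a smooth involution of the positive stochastic matrices, so it preserves null sets. This proves the stationary case. Any stationary point where $F_m$ has rank $\rho_m$ then proves the free case. □

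**Lemma 4.** *Let $\pi$ and $\omega$ be positive. Suppose that nonzero vectors $u$ and $v$ satisfy $F_tu=0$ for $1\le t\le m$ and $G_mv=0$. Then the parameter is nonidentifiable for $T\le2m+1$ under stationary or free dynamics, even if $B$ is known.*

*Proof.* Summing rows gives $\pi^\top u=0$ and $G_tv=0$ for $0\le t\le m$. In particular, $\mathbf 1^\top v=0$. For small $\varepsilon$, the matrix $\omega'=\omega+\varepsilon uv^\top$ is therefore stochastic and satisfies $\pi^\top\omega'=\pi^\top\omega$. Induction in (4) shows that $F_t$, $G_t$, $F_t\omega$, and $G_t\omega^\top$ are unchanged for $t\le m$ when $\omega'$ replaces $\omega$. By (A1), the law is unchanged. □

*Parts (b) and (c).* Almost every $\omega$ is nonsingular. The positive statements now follow from Lemma 3 and Theorem 1; in (c), note that $\rho_m\ge\varphi_{B_{-j}}(\rho_{m-1})=r$.

If $\rho_m<r$, both $F_m$ and $G_m$ have nontrivial kernels. Under stationarity, $F_t$ is obtained from $F_m$ by summing over the first $m-t$ response vectors. Lemma 4 therefore applies.

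*Part (a).* We use a similarity transformation of states with equal emissions, as in Weiss and Nadler (2015). Suppose that columns $a$ and $b$ of $B$ coincide, and put $S=I+\varepsilon e_a(e_b-e_a)^\top$. Then $S\mathbf 1=\mathbf 1$, and $S$ commutes with every $D_y$. Define

$$\pi'^\top=\pi^\top S,\qquad\omega'=S^{-1}\omega S. \tag{B1}$$

Every probability $\pi^\top D_{y_1}\omega D_{y_2}\cdots\omega D_{y_T}\mathbf 1$ is unchanged. For small $\varepsilon$ the new parameter is valid, and it is stationary if the old one is. Since $\pi'_a=(1-\varepsilon)\pi_a$, there are infinitely many such parameters. □

## Appendix C: Proof of Theorem 3

König's theorem states that $\nu$ is the least number of rows and columns that cover all 1's of $Q$. Consider a cover by a set $I$ of items and a set $A$ of attributes, with $|I|+|A|=\nu$. Items outside $I$ depend on the profile only through $\alpha_A$. Denote their joint emission vector by $b(\alpha_A)$. Every column of $B$ lies in

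$$V=\mathbb R^{2^{|I|}}\otimes\mathrm{span}\{b(\alpha_A):\alpha_A\in\{0,1\}^A\},\qquad\dim V\le2^\nu. \tag{C.1}$$

The space $V$ does not depend on the coefficients of the items in $I$.

**Lemma 5.** *Under (C1), almost every $\beta$ satisfies $\varphi_B(u)=\min(r,u2^\nu)$ and $\varphi_{B_{-j}}(u)=\min(r,u2^{\nu_j})$ for all $u$ and $j$.*

*Proof.* Taking $X$ empty or full in (5) and using (C.1) gives the upper bound.

For the lower bound, fix a largest matching. Partition the profiles into $2^{K-\nu}$ classes according to their unmatched attributes. Set the matched main effects to one and all other coefficients to zero. Within each class, the emission matrix of the matched items is then a Kronecker product of nonsingular $2\times2$ matrices. So the columns of $B$ in each class are independent at this point, and by analyticity for almost every $\beta$.

Every $X$ has at least $|X|2^{\nu-K}$ members in some class. Hence

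$$r-|X|+u\,\mathrm{rank}\,B[X]\ \ge\ \Big(1-\frac{|X|}{r}\Big)r+\frac{|X|}{r}\,u2^\nu\ \ge\ \min(r,u2^\nu).$$

The same argument applies with item $j$ removed. □

**Lemma 6.** *Let $f$ be a real analytic map on a connected open set, and suppose that its Jacobian is nowhere injective. Then almost every point lies on a nonconstant curve along which $f$ is constant.*

*Proof.* The Jacobian attains its maximal rank on an open set of full measure. Apply the constant rank theorem on that set. □

*Reformulation.* If $Q$ has a zero column, then $B$ has equal columns and Theorem 2(a) applies. Assume from now on that there is no zero column, so $\nu\ge1$. For $T=2m$, conditions (a) and (c) are equivalent to

$$(m-1)\nu+\nu_j\ge K\quad\text{for all }j. \tag{C.2}$$

This is immediate for $m=1$. For $m\ge2$, the inequality $m\nu>K$ implies (C.2) because $\nu_j\ge\nu-1$. If instead $m\nu\le K$, then $\nu<K$. A smallest cover must then contain a row $j$, since no column is zero. For this row $\nu_j=\nu-1$, and (C.2) fails.

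*Sufficiency.* Two distinct profiles differ in an attribute that has an active main effect on some item. So the columns of $B$ are distinct for almost every $\beta$. By Lemma 5, almost every $\beta$ also satisfies

$$\rho_m=\min(r,2^{m\nu}),\qquad\varphi_{B_{-j}}(\rho_{m-1})=\min\big(r,2^{(m-1)\nu+\nu_j}\big).$$

For each such $\beta$, Lemma 3 gives the hypotheses of Theorem 1 for almost every $(\pi,\omega)$. These hypotheses define an open set of parameters, so Fubini's theorem completes the argument.

*Necessity when $m\nu<K$, where $m=\lfloor T/2\rfloor$.* By (4) and (C.1), both $F_t$ and $G_t$ have rank at most $2^{t\nu}$. Also,

$$\sum_{t=1}^m2^{t\nu}<2^{m\nu+1}\le r.$$

So $F_1,\dots,F_m$ have a common nonzero null vector, and $G_m$ has a nonzero null vector. Lemma 4 applies to every positive $(\pi,\omega)$.

*Necessity in the remaining case.* Here $T=2m$ and $m\nu\ge K$, but (C.2) fails. Then $m\nu=K$ and $\nu_j=\nu-1$ for some $j$. Adding row $j$ to a smallest cover of the other rows gives a cover of size $\nu$ with $j\in I$.

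Fix all coefficients except the intercept of item $j$. Then the space $W=V^{\otimes m}$ is fixed, and its dimension $w$ is at most $2^{m\nu}=r$. Arrange the response law as a matrix $P$, with rows indexed by the first $m$ time points and columns by the last $m$. We have $P\in W\otimes W$ and $\mathbf 1^\top P\mathbf 1=1$.

Under free dynamics, $P$ thus lies in a fixed affine space of dimension at most $r^2-1$. The intercept, $\pi$, and $\omega$ together have $r^2$ coordinates.

Under stationary dynamics we also have $P\mathbf 1=P^\top\mathbf 1$, which imposes $w-1$ independent linear conditions. To see this, choose $p\in W$ with $\mathbf 1^\top p=1$. The map $P\mapsto P\mathbf 1-P^\top\mathbf 1$ sends $zp^\top$ to $z$ for every $z\in W$ with $\mathbf 1^\top z=0$. Its kernel contains $pp^\top$, so normalization removes one more dimension. Hence $P$ lies in a fixed affine space of dimension at most $w(w-1)\le r(r-1)$. The intercept and $\omega$ together have $r(r-1)+1$ coordinates.

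In both cases the Jacobian of the full parameterization is nowhere injective on the set where $\pi$ and $\omega$ are positive. Distinct values of $\beta$ give distinct matrices $B$. By Lemma 6, almost every parameter is nonidentifiable. □

## Appendix D: Proof of Theorem 4

Under (C2), choose one single-attribute item for each attribute and call these items *anchors*. Number the items so that item $k$ is the anchor of attribute $k$. Its $2\times2$ emission matrix $H_k$ is nonsingular. Summing out the other items turns $B$ into $H=\bigotimes_kH_k$, so $B$ has rank $r$.

**Lemma 7.** *Suppose that $B$ satisfies (C2) and (C3), and that $\bar B$ satisfies (C2), possibly with different anchors. If they have the same column space, they agree up to a permutation of columns.*

*Proof.* Write $\bar B=BS$ with $S$ nonsingular. Then $\bar B_{-j}=B_{-j}S$. As in (A2), for all $j$ and $d$,

$$\big(S_{cd}(\theta_{jc}-\bar\theta_{jd})\big)_c\in\ker B_{-j}. \tag{D1}$$

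Fix an anchor $k$ of $B$. We claim that every $\bar\theta_{kd}$ is one of the two values taken by $\theta_{kc}$.

Suppose first that item $k$ is not an anchor of $\bar B$. Then $\bar B_{-k}$ has rank $r$, and so does $B_{-k}$. Every column of $S$ has a nonzero entry, so (D1) proves the claim.

Suppose next that item $k$ is an anchor of $\bar B$, so that $\bar\theta_{kd}$ takes exactly two values. By (C3), there are an item $i>K$ and profiles $c_0,c_1$, differing only in attribute $k$, with $\theta_{ic_0}\ne\theta_{ic_1}$. Let $z\in\ker B_{-k}$. Sum out all items except $i$ and the other $K-1$ anchors, and apply the inverse of $\bigotimes_{l\ne k}H_l$. One block of the resulting equation is

$$z_{c_0}(1-\theta_{ic_0},\ \theta_{ic_0})+z_{c_1}(1-\theta_{ic_1},\ \theta_{ic_1})=0.$$

Hence $z_{c_0}=z_{c_1}=0$. Rows $c_0$ and $c_1$ of $S$ are nonzero, so (D1) shows that $\bar\theta_{kd}$ takes both values $\theta_{kc_0}$ and $\theta_{kc_1}$. These values are distinct, and the claim follows.

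The emission matrix of items $1,\dots,K$ under $\bar B$ is $HS$. By the claim, each of its columns is a column of $H$. Since $H$ and $S$ are nonsingular, $S$ is a permutation matrix. □

*Sufficiency.* Put $M=\mathrm{diag}(\pi)\omega$. The law of $(Y_1,Y_2)$ is $BMB^\top$, which has rank $r$ for a regular parameter. Any competing $\bar B$ therefore has the same column space as $B$. By Lemma 7, we may relabel so that $\bar B=B$. Then $\bar M=M$, and $M$ determines $\pi$ and $\omega$. Strict identifiability implies generic identifiability because almost every parameter is regular.

*Necessity.* Suppose that attribute $k$ enters only its anchor, and let $M$ be positive. Perturb the parameters of that anchor to obtain $H_k'$. With attribute $k$ listed first, the new emission matrix is $B'=BS$, where $S=(H_k^{-1}H_k')\otimes I$ and $\mathbf 1^\top S=\mathbf 1^\top$.

Put $M'=S^{-1}MS^{-\top}$. Then $B'M'B'^\top=BMB^\top$. For small perturbations, $M'$ is positive and its entries sum to one, so it defines a valid $(\pi',\omega')$. Moreover, $M'\mathbf 1=S^{-1}M\mathbf 1$ and $M'^\top\mathbf 1=S^{-1}M^\top\mathbf 1$, so stationarity is preserved. Thus every parameter with positive $M$ is nonidentifiable. □

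## Appendix E: Proof of Theorems 5 and 6

Appendix D uses only the item probabilities, so it applies to the DINA model. We need two further facts.

First, if no row of $Q$ equals $e_k^\top$, the profiles $0$ and $e_k$ have equal columns in $B$. A DINA emission matrix of rank $r$ therefore satisfies (C2).

Second, suppose that two DINA emission matrices satisfying (C2) agree under a permutation $\sigma$ of the profiles. The smaller and larger probabilities of each item give $\bar g=g$ and $\bar s=s$, so $\bar\eta_j(\sigma\alpha)=\eta_j(\alpha)$. An item requires exactly one attribute if and only if $\eta_j=1$ on half of the profiles. Applying this to the anchors shows that each coordinate of $\alpha$ equals a fixed coordinate of $\sigma\alpha$. Hence $\sigma$ permutes the attributes, and $\bar Q$ equals $Q$ up to that permutation.

*Proof of Theorem 5.* Under (C2), a regular parameter has $F_1$ and $G_1$ of rank $r$. Theorem 1(a) gives sufficiency for $T\ge3$. For $T=2$, any competing $\bar B$ has rank $r$ and hence satisfies (C2), so the sufficiency argument of Appendix D applies. Neither argument depends on the kind of dynamics. Condition (C2) is necessary by Theorem 2(a), and (C3) is necessary at $T=2$ by Appendix D. □

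*Proof of Theorem 6(a).* Sufficiency was just shown.

Suppose that (C2) fails, and use (B1) with $a$ the zero profile and $b$ a one-attribute profile that has the same emission. Matrices supported on $\{(c,c'):c\le c'\}$ are closed under products and inverses, and $S$ is such a matrix. So $\omega'$ is nondecreasing. It is stochastic for small $\varepsilon$ whenever all permitted entries of $\omega$ are positive. Thus almost every parameter is nonidentifiable.

If $(K,J,T)=(1,1,2)$, there are four parameters and only three free response probabilities. By Lemma 6, almost every parameter is nonidentifiable.

Finally, let $T=2$ and let attribute $k$ enter only its anchor. Choose a regular chain in which attribute $k$ evolves independently of the others. The response law factors, and one factor is the model with $(K,J,T)=(1,1,2)$. Hence some regular parameter is nonidentifiable. □

*Proof of Theorem 6(b).* Necessity was shown in the proof of (a). Part (a) also gives sufficiency when $T\ge3$, and when $K=1$ and $J\ge2$. It remains to treat $T=2$ and $K\ge2$ under (C2). Take a regular parameter and a nondecreasing competitor. As before, $\bar B=BS$ with $S$ nonsingular, and $\bar Q$ satisfies (C2).

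Call an item *solitary* if it is the only item that requires some attribute. Under (C2), item $j$ is solitary if and only if $\mathrm{rank}\,B_{-j}=r/2$. Indeed, if $j$ is not an anchor, it is not solitary and the rank is $r$. If $j$ is the anchor of attribute $k$, inverting the other anchors splits $B_{-j}$ into $r/2$ diagonal blocks, one for each pair of profiles that differ only in $k$. Each block has rank one or two. All have rank one exactly when no other item depends on $k$.

Since $\bar B_{-j}=B_{-j}S$, the two models have the same solitary items. Relabel the competing attributes so that each solitary item measures the same attribute in both models. Let $R$ be the set of these attributes. Then

$$B=\Big(\bigotimes_{k\in R}H_k\Big)\otimes B_0,\qquad\bar B=\Big(\bigotimes_{k\in R}\bar H_k\Big)\otimes\bar B_0,$$

where $B_0$ and $\bar B_0$ describe the remaining items and attributes. They equal the scalar 1 if none remain.

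Summing out the solitary items shows that $B_0$ and $\bar B_0$ have the same column space. Both satisfy (C2) and (C3). By Lemma 7 and the second fact above, we may relabel the attributes outside $R$ so that $\bar B_0=B_0$. These relabelings keep the competitor nondecreasing. We now have

$$\bar M=UMU^\top,\qquad U=\Big(\bigotimes_{k\in R}U_k\Big)\otimes I,\qquad U_k=\bar H_k^{-1}H_k.$$

Fix $k\in R$, and denote the rows of $U_k$ by $u_0^\top$ and $u_1^\top$. For profiles $a,a'$ of the other $K-1$ attributes, let $M^{aa'}$ be the $2\times2$ block of $M$ indexed by the two values of attribute $k$. The matrix $\bar M$ vanishes on all transitions in which attribute $k$ is lost. Canceling the nonsingular factors of $U$ that act on the other attributes gives

$$u_1^\top M^{aa'}u_0=0\quad\text{for all }a,a'. \tag{E1}$$

There are $3^{K-1}\ge3$ pairs with $a\le a'$. Their blocks are upper triangular and involve disjoint entries of $M$. Apart from positivity and their total, these entries are unrestricted, and $(\pi,\omega)\mapsto M$ is a diffeomorphism on the interior of the parameter space. For almost every parameter, the blocks therefore span all upper triangular $2\times2$ matrices, for every $k$. This exceptional set does not depend on the competitor.

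Equation (E1) then yields

$$u_{10}u_{00}=u_{10}u_{01}=u_{11}u_{01}=0.$$

Neither row of $U_k$ is zero, so $u_{10}=0$ and then $u_{01}=0$. The columns of $U_k$ sum to one, so $U_k=I$. Hence $\bar B=B$ and $\bar M=M$. □

## Appendix F: Proof of Theorem 7

**Lemma 8.** *Let $\Psi$ be real analytic, and consider one item with main effects of $n\le m$ attributes. There are item coefficients and a regular nondecreasing chain for which $F_m$ and $G_m$ have rank $2^n$.*

*Proof.* Fix $x\in(0,1)$, and let the attributes evolve independently. Attribute $k$ starts at 0 with probability $x^k$, stays at 0 with probability $x^k$ at each step, and is never lost. This chain is regular. For $\tau\in\{1,m\}$ and $t\le m$, the expectation $E(\alpha_{kt}\mid\alpha_{k\tau})$ is affine in $\alpha_{k\tau}$, with slope

$$a_{tk}=x^{k(t-1)}\quad(\tau=1),\qquad a_{tk}=\frac{1-x^{kt}}{1-x^{km}}\quad(\tau=m).$$

Write $|\alpha|=\sum_k\alpha_k$. For $I\subseteq\{1,\dots,n\}$, define

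$$f_I(\alpha)=E\Big(\prod_{t\in I}|\alpha_t|\ \Big|\ \alpha_\tau=\alpha\Big).$$

Expand the product and use the independence of the attributes. This shows that $f_I$ is a multilinear polynomial of degree at most $|I|$. For $|A|=|I|$, its coefficient of $\prod_{k\in A}\alpha_k$ is

$$P_{IA}=\sum_{\kappa:I\to A\text{ bijective}}\ \prod_{t\in I}a_{t,\kappa(t)}.$$

The $2^n$ functions $f_I$ are therefore independent if $(P_{IA})_{|I|=|A|=p}$ is nonsingular for every $p$.

Multiplying $a_{tk}$ by a nonzero factor that does not depend on $t$ only rescales the columns of these matrices. So we may replace $a_{tk}$ by $x^{kt}$ or $x^{kt}-1$, each of which is monic of degree $kt$. A term in the expanded determinant is indexed by a permutation $\sigma$ of the $p$-subsets and by bijections $\kappa_I:I\to\sigma(I)$. Its degree in $x$ is

$$\sum_I\sum_{t\in I}t\,\kappa_I(t)=\sum_I\sum_{t\in I}t^2-\frac12\sum_I\sum_{t\in I}\big(t-\kappa_I(t)\big)^2,$$

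because $\sum_I\sum_t\kappa_I(t)^2=\sum_I\sum_tt^2$. The degree is largest only when every $\kappa_I$ is the identity. Each determinant is thus a nonzero polynomial. Choose $x\in(0,1)$ that avoids all their roots, for both values of $\tau$.

Now choose $b$ with $\Psi'(b)\ne0$, and let $\theta_\alpha=\Psi(b+\varepsilon|\alpha|)$. As $\varepsilon\to0$,

$$E\Big(\prod_{t\in I}\frac{Y_t-\Psi(b)}{\varepsilon\Psi'(b)}\ \Big|\ \alpha_\tau=\alpha\Big)\longrightarrow f_I(\alpha).$$

For small $\varepsilon$, the $2^n$ functions on the left are independent. They lie in the row space of the matrix $P(Y_{1:m}\mid\alpha_\tau)$. For $\tau=1$ this matrix is $G_m$, and for $\tau=m$ it is $F_m$ with rescaled columns. □

We now verify the hypotheses of Theorem 1. The assumed inequalities exclude zero columns of $Q$, so $B$ has distinct columns for almost every $\beta$. Almost every nondecreasing $\omega$ is triangular with a positive diagonal, and hence nonsingular. By analyticity, each remaining rank condition need only be checked at one point.

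We use Hall's theorem with capacities. Each attribute can be assigned to an item that involves it, with at most $m_i$ attributes assigned to item $i$, if and only if $\sum_{i\in N(A)}m_i\ge|A|$ for every $A$.

Take all capacities equal to $m$. Let each item depend only on its assigned attributes, and let the groups of attributes evolve independently as in Lemma 8. Up to the order of rows and columns, $F_m$ and $G_m$ are Kronecker products of the corresponding single-item matrices. An item with no assigned attribute contributes one nonzero column. Both products have rank $r$, and Theorem 1(a) settles odd $T$.

For even $T$, fix an item $j$ and lower its capacity to $m-1$. The strict inequalities ensure that an assignment still exists. Repeat the construction, using Lemma 8 with $m-1$ in place of $m$ for item $j$. Then $B_{-j}\odot(G_{m-1}\omega^\top)$ is a Kronecker product. Item $j$ contributes its own matrix $G_{m-1}\omega^\top$, and every other item contributes its own $G_m$. All factors have full column rank, so the product has rank $r$. This holds for each $j$, and Theorem 1(b) applies almost everywhere. □
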